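# Dummy Items and Mutual Exclusion in Continuous Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Dummy items are the standard device for making bids mutually exclusive. When bids are accepted whole, they encode any OR/XOR formula on $n$ bids in size $O(n^2)$. When bids can be accepted partially, linear constraints can enforce exclusion only up to time-sharing. We determine how large a bid with dummy items must be to do this approximately, allowing arbitrary new bundles and prices. With single-unit bids, some XOR-of-ORs is misvalued by a factor $\Omega(\sqrt n/\log s)$ by every encoding of size $s$. Multi-unit bids do much better. For any fixed factor $\alpha>1$, the worst-case size over all formulas is $\exp\exp\Theta(\sqrt{\log n\log\log n})$. For a fixed number $h$ of nested XORs and factor $1+\epsilon$, it is $\exp\Theta(\epsilon^{-2h}\log^{h+1}n)$, provided $\epsilon\le 1$ is at least a small inverse power of $n$. The bounds are unconditional, and the lower bounds use only unit-price bids on single items.

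## 1 Introduction

A bidder who regards some goods as substitutes must be able to say that some of her bids exclude others. The usual advice is to let those bids share a *dummy item* [7; 12]. Nisan [12] justified this advice for markets where bids are accepted whole: every formula built from $n$ bids with OR and XOR can be replaced by the same $n$ bids and $O(n^2)$ dummy items.

Sandholm and Suri [15] studied the *continuous* case, where bids can be accepted partially. They showed that XOR-constraints make clearing $\mathcal{NP}$-complete there, while a long list of linear side constraints keeps it polynomial. They also observed that dummy items no longer enforce exclusion, because a dummy item can be split among bids.

Some splitting is unavoidable under any linear constraints, and it is often harmless. A carrier who can serve either of two lanes can serve each for half of the year. Partially accepted XOR bids are used this way in electricity auctions [8]. The natural goal in a continuous market is therefore exclusion *up to time-sharing*. For a plain XOR, one dummy item achieves it. For nested formulas, Nisan's encoding does not. Take an XOR of three ORs, each of two unit-price bids on single items. His encoding puts a dummy item on each exclusive pair. It allows all six bids to be half accepted, and so charges 3 to a bidder whose value never exceeds 2.

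In this paper we ask whether a better encoding exists. The bidder may submit any new bids, with any bundles, prices and dummy items. How many does she need? To our knowledge this question has not been studied. We find that the side constraints of [15] that we consider, all easy to clear, fall into three levels of expressive power.

- Constraints that compare two sets of bids express every formula exactly, in size $O(n)$. This is essentially known [2; 4].
- Multi-unit dummy items, or equivalently absolute upper limits on trade, need size $\exp(n^{\Omega(1)})$ to be exact in the worst case. They approximate every formula within any fixed factor $\alpha>1$ in size $\exp\exp O(\sqrt{\log n\log\log n})$, and this is tight up to the hidden constant. For XOR-of-ORs the tight bound is $n^{\Theta(\log n)}$, and each further level of XOR multiplies the exponent by $\Theta(\log n)$.
- Single-unit bids with dummy items need size $\exp(n^{\Omega(1)})$ even to approximate an XOR-of-ORs within $n^{0.49}$.

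The closest earlier lower bound is Nisan's: an XOR of two ORs can require an exponentially long OR-of-XORs bid [12]. It concerns exact representation, with each bid in only one XOR. Ours allow approximation and any pattern of dummy items. They do not follow from the theory of extended formulations [17; 6], since the polytopes involved have formulations of linear size. Rather, they show what is lost by insisting on a *positive* linear program in the sense of Luby and Nisan [11].

We borrow several tools. The upper bound combines short samples [1; 10], products of constraints [16], a Chernoff bound from product moments [13], and a decomposition of formulas in the style of Brent [3]. The lower bounds use randomized rounding [14] and a moment estimate in the spirit of Kim and Vu [9]. We prove the forms that we need.

Section 2 defines the problem. Section 3 treats single-unit bids, and Section 4 treats multi-unit bids.

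## 2 Formulas and Dummy Items

In this section we define what a formula is worth in a continuous market, and what it means to approximate it.

There is a set $M$ of items, with one divisible unit of each. A *bundle* is a vector $y\in[0,1]^M$. It is *whole* if it is the indicator vector $\mathbf 1_S$ of a set. An *atomic bid* $\langle\lambda,p\rangle$ offers $p\ge0$ for the quantities $\lambda\in\mathbb R_+^M$. Its *support* is the set of items with positive quantity.

**Definition 1 (FORMULA)** *A formula $F$ is a rooted tree whose leaves are atomic bids $\langle\lambda_i,p_i\rangle$ and whose gates are ORs and XORs of any fan-in at least two. Its XOR-depth is the largest number of XORs on a path from the root to a leaf. Two leaves are exclusive if their lowest common ancestor is an XOR. A set of leaves is admissible if no two are exclusive, and a clique if every two are. Let $P_F$ be the convex hull of the indicator vectors of the admissible sets. The value of a bundle is*
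$$v_F(y)=\max\Big\{\sum_i p_iz_i:\ z\in P_F,\ \sum_i z_i\lambda_i\le y\Big\}.$$

The points of $P_F$ are the ways to time-share among admissible sets. If the leaves are bids on distinct single items, then $v_F$ agrees on whole bundles with the usual meaning of the formula.

**Definition 2 (CAPPED BID)** *A capped bid consists of $N$ atomic bids $\langle\lambda_j,p_j\rangle$ and $R$ dummy items. Bid $j$ requests an amount $d_{rj}\ge0$ of dummy item $r$. The size is $N+R$, and the offer for a bundle is*
$$b(y)=\max\Big\{p\cdot x:\ x\in[0,1]^N,\ \ d_r\cdot x\le1\ \text{ for all } r,\ \ \sum_jx_j\lambda_j\le y\Big\}.$$
*The bid is single-unit if all entries of all $\lambda_j$ and $d_r$ are 0 or 1.*

We call an inequality $d\cdot x\le1$ with $d\ge0$ a *cap*. A buyer's budget is a cap. So are the MAX-SUBSET-GROSS-REVENUE, MAX-SUBSET-GROSS-UNITS and MAX-SUBSET-ACCEPTANCE-RATIO constraints of [15]. Single-unit capped bids are Nisan's OR* bids, read in the continuous case.

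**Definition 3 (APPROXIMATION)** *A capped bid $\alpha$-approximates $F$ if $v_F(y)\le b(y)\le\alpha v_F(y)$ for every bundle $y$. Let $s(n,\alpha)$ be the least size that suffices for every formula with at most $n$ leaves. Let $s_h(n,\alpha)$ be the same quantity for formulas of XOR-depth at most $h$.*

After dividing her prices by $\alpha$, the bidder never pays more than her value, and she always offers at least $1/\alpha$ of it.

The next two facts are known. The first is a special case of Chvátal's theorem on perfect graphs [5].

**Lemma 2.1** *For nonnegative vectors $w,\tau$ on the leaves of a formula,*
$$w\cdot\tau\le\max_{Q\text{ clique}}\tau(Q)\cdot\max_{T\text{ admissible}}w(T).$$

PROOF. Use induction on the formula. At an OR, the first factor is the maximum of its values at the children, and the second is the sum. At an XOR the roles are reversed. □

Since $P_F$ is downward closed, it follows that $P_F=\{z\ge0: z(Q)\le1\text{ for all cliques }Q\}$. Thus one dummy item per maximal clique represents $F$ exactly. There may be exponentially many such cliques.

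**Proposition 2.2** *Every formula with $n$ leaves is represented exactly by $O(n)$ bids and $O(n)$ constraints of type %MAX-SUBSET-GROSS-UNITS, which bound the units of one set of bids by those of another.*

PROOF. Add a bid of price zero for each gate, and give every bid one unit of a private dummy item. Let $t_u\in[0,1]$ be the acceptance level at node $u$. Require $t_{u'}\le t_u$ for each child $u'$ of an OR gate $u$, and $\sum_{u'}t_{u'}\le t_u$ over the children of an XOR gate $u$. Every admissible set extends to a solution.

Conversely, given a solution, activate the root with probability $t_{\rm root}$. Let an active gate $u$ activate each child $u'$ with probability $t_{u'}/t_u$, choosing at most one child if $u$ is an XOR. The active leaves are admissible, and leaf $i$ is active with probability $t_i$. □

## 3 Single-Unit Dummy Items

In this section we show that single-unit bids fail badly on an XOR-of-ORs. Take $k$ disjoint groups $G_1,\dots,G_k$ of $k$ items each. Place a bid of price 1 on each item, join each group by OR, and join the groups by XOR. Then $n=k^2$ and $v_F(\mathbf 1_S)=\max_a|S\cap G_a|$.

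**Theorem 3.1** *If a single-unit capped bid of size $s$ $\alpha$-approximates this formula, even if only on whole bundles, then $\alpha\ge\sqrt n/(36\lceil\log_2 4s\rceil)$.*

PROOF. Put $L=\lceil\log_24s\rceil$. We may assume $L\le k$, since $\alpha\geq 1$. Bids with empty support have price zero, and we discard them. Each item needs a bid of its own, so $s\ge n$.

A uniformly random subset of $G_a$ has at least $k/2$ items with probability at least $1/2$. It contains a support of more than $L$ items with probability at most $s2^{-L}\le1/4$. Fix a subset $S_a$ with the first property and without the second. Let $x^a$ attain $b(\mathbf 1_{S_a})\ge k/2$.

For each $a$ and $j$, independently select bid $j$ with probability $(L/k)x^a_j$. The supports selected in one group have expected total size at most $L$. Keep the selected bids of a group if this total is at most $3L$, and otherwise drop them all.

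A selected bid has at most $L$ items. By Markov's inequality, the other selected bids of its group have at most $2L$ items with probability at least $1/2$. So the kept bids have expected total price at least $k\cdot(L/k)\cdot(k/2)/2=kL/4$. The union $S$ of their supports has $v_F(\mathbf 1_S)\le3L$.

Let $Z$ be the largest number of selected bids that request one real or dummy item, or 1 if nothing is selected. Each of these at most $2s$ counts is a sum of independent indicators with mean at most $L$. Hence $\mathbb E\,2^Z\le2+2se^L\le 4se^L$, and $\mathbb EZ\le3L$.

Accepting every kept bid to the extent $1/Z$ is feasible for $\mathbf 1_S$. So the kept bids have total price at most $3L\alpha Z$. Taking expectations gives $kL/4\le9L^2\alpha$. □

For this formula the bound is tight up to a factor $O(\log n)$. Split the groups into batches of $g$, and use the clique constraints within each batch. This gives $\alpha\le\lceil k/g\rceil$ in size at most $k^2+k^{g+1}$.

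## 4 Multi-Unit Dummy Items

In this section we allow arbitrary nonnegative quantities. The first subsection constructs small capped bids, the second proves lower bounds, and the third shows that the two match.

### 4.1 Capped Bids that Nearly Enforce Exclusion

The idea is to replace bids by averages of $\ell$ bids, and to constrain these averages by products of the old caps. Any collection of averages that carries noticeable weight then behaves like a proportional share of a feasible solution. After that, it is enough to cap the shares.

Delete all leaves of price zero. For $c\in[0,1]^{\rm leaves}$, let $H_F(c)$ be the maximum of $\sum_{i\in T}c_ip_i$ over admissible sets $T$. We measure variables in money.

**Definition 4 (SYSTEM)** *For $\theta\ge0$, a $\theta$-system for $F$ is a set $X\subseteq\mathbb R_+^N$ defined by $R$ caps, together with probability distributions $\pi_1,\dots,\pi_N$ on the leaves, such that:*

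*(C) for every admissible $T$, some $x\in X$ has $\sum_jx_j\pi_j=\sum_{i\in T}p_i\mathbf 1_{\{i\}}$;*

*(S) $\sum_jx_j(c\cdot\pi_j-\theta)\le H_F(c)$ for all $x\in X$ and $c\in[0,1]^{\rm leaves}$.*

*Its size is $N+R$.*

A leaf has a $0$-system of size 2. Placing $\theta$-systems side by side gives a $\theta$-system for the OR of their formulas. A $\theta$-system is also a $\theta'$-system for $\theta'\ge\theta$.

**Lemma 4.1** *A $\theta$-system with $\theta<1$ yields a capped bid of the same size that $1/(1-\theta)$-approximates $F$.*

PROOF. By (S) with $c=\mathbf 1$, the set $X$ is bounded. Let $u_j>0$ be the maximum of $x_j$ on $X$. Create a bid of price $u_j$ for the quantities $u_j\sum_i\pi_j(i)\lambda_i/p_i$, whose acceptance level is $x_j/u_j$. The caps become dummy items. Property (C) and convexity give $b\ge v_F$.

Now let $x\in X$ and $w=\sum_jx_j\pi_j$. The bidder pays $\|w\|_1$ and receives $\sum_iw_i\lambda_i/p_i$. By the minimax theorem and (S),
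$$\max_{z\in P_F}\sum_i\min(p_iz_i,w_i)=\min_{c}\big[H_F(c)+(\mathbf 1-c)\cdot w\big]\ge(1-\theta)\|w\|_1.$$
Since $P_F$ is downward closed, we may lower the maximizing $z_i$ to at most $w_i/p_i$. So what she receives is worth at least $(1-\theta)\|w\|_1$. □

Let $G(F_1,\dots,F_k)$ denote the result of substituting formulas for the $k$ leaves, or *inputs*, of a formula $G$. Let $\kappa(G)$ be the number of maximal cliques of $G$.

**Lemma 4.2** *Let $F=G(F_1,\dots,F_k)$ have at most $n$ leaves, where $n\ge2$. Let $0<\delta\le1/2$ and $\ell=\lceil2\delta^{-2}\ln(4n^2/\delta^3)\rceil$. If every $F_a$ has a $\theta$-system of size at most $s$, where $s\ge2$, then $F$ has a $(\theta+4\delta)$-system of size at most $\kappa(G)+s^{4\ell}$.*

PROOF. *Construction.* A *block* is a pair $\beta=(a,V)$, where $V=p_i(1+\delta)^e$ for a leaf $i$ of $F_a$ and an integer $0\le e\le\log_{1+\delta}n$. There are at most $K=2n^2/\delta$ blocks. The total price $U$ of a nonempty admissible set of $F_a$ lies between its largest price and $n$ times that price. So $V\le U\le(1+\delta)V$ for some block $(a,V)$.

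For each block $\beta=(a,V)$ and each $\ell$-tuple $J=(j_1,\dots,j_\ell)$ of variables of system $a$, create a variable. Write its value as $V\mu_{\beta,J}$, and give it the distribution $\pi_J=\frac1\ell\sum_t\pi_{j_t}$. Put $\tau_\beta=\sum_J\mu_{\beta,J}$. There are two kinds of caps. For each maximal clique $Q$ of $G$,
$$\sum_{\beta=(a,V):\,a\in Q}\tau_\beta\le1+\delta.\tag{1}$$
For each block, each $I\subseteq\{1,\dots,\ell\}$, and each choice of caps $(r_t)_{t\in I}$ of system $a$,
$$\sum_J\mu_{\beta,J}\prod_{t\in I}\big(Vd_{r_tj_t}\big)\le2.\tag{2}$$
The size is at most $\kappa(G)+2K(s+1)^\ell$. Since $2K\le e^\ell$, this is at most $\kappa(G)+s^{4\ell}$.

*Property (C).* Let $T$ be admissible. For each $F_a$ that meets $T$, take the solution $x$ that (C) provides for that part of $T$. Let $U=\sum_jx_j$, and choose a block $\beta=(a,V)$ with $V\le U\le(1+\delta)V$. Set $V\mu_{\beta,J}=U\prod_t(x_{j_t}/U)$, and set the variables of all unchosen blocks to zero.

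Then $\sum_JV\mu_{\beta,J}\pi_J=\sum_jx_j\pi_j$. Also $\tau_\beta=U/V\le1+\delta$, and each clique contains at most one input that meets $T$, so (1) holds. The left side of (2) is $(U/V)\prod_{t\in I}(Vd_{r_t}\cdot x/U)\le2$.

*Property (S).* Fix a feasible solution and a vector $c$. Write $H=H_F(c)$ and $H_a=H_{F_a}(c)$. Consider a block $(a,V)$ with $\tau>0$, and drop the subscript $\beta$.

For each variable $j$ of system $a$, let $\gamma_j=\max(0,c\cdot\pi_j-\theta)\in[0,1]$. That system is downward closed, so (S) gives $\gamma\cdot x\le H_a$ on it. By linear programming duality, $\gamma\le\sum_rz_rd_r$ for some $z\ge0$ with $\sum_rz_r\le H_a$. Thus (2) implies
$$\sum_J\mu_J\prod_{t\in I}\gamma_{j_t}\le2(H_a/V)^{|I|}\qquad\text{for all }I.\tag{3}$$
Let $g\in[0,1]$ be the mean of $\frac1\ell\sum_t\gamma_{j_t}$ under the distribution $\mu/\tau$. The block contributes at most $V\tau g$ to $\sum_{\beta,J}V\mu_{\beta,J}(c\cdot\pi_J-\theta)$. We claim that
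$$V\tau g\le\tau H_a+2\delta V\tau+\delta H_a/K.\tag{4}$$

If $H_a=0$, then $g=0$ by (3). If $V\le H_a$ or $V\tau\le\delta H_a/K$, then (4) follows from $g\le1$. Otherwise put $\zeta=\delta V/H_a\ge\delta$. Use Jensen's inequality, then $(1+\zeta)^{\gamma_j}\le1+\zeta\gamma_j$, and then (3):
$$\tau(1+\zeta)^{\ell g}\le\sum_J\mu_J\prod_{t=1}^{\ell}(1+\zeta\gamma_{j_t})\le2(1+\delta)^\ell .$$
In this case $2/\tau\le2K\zeta/\delta^2$. Taking logarithms gives
$$g\le\frac{\delta}{\ln(1+\zeta)}+\frac{\ln(2K/\delta^2)}{\ell\ln(1+\zeta)}+\frac1\ell.$$
We have $1/\ln(1+\zeta)\le1/\zeta+1/2$, so the first term is at most $H_a/V+\delta/2$. We have $\ln(1+\zeta)\ge\delta/2$, so the second is at most $\delta$. The third is at most $\delta/2$. This proves (4).

Now sum (4) over the blocks. The number $H$ is the largest weight of an admissible set of $G$ under the weights $H_a$. So (1) and Lemma 2.1 give $\sum_\beta\tau_\beta H_a\le(1+\delta)H$. With $Y=\sum_\beta V\tau_\beta$, we obtain
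$$\sum_{\beta,J}V\mu_{\beta,J}(c\cdot\pi_J-\theta)\le(1+2\delta)H+2\delta Y.$$
If $H\le Y$, the right side is at most $H+4\delta Y$. If $H>Y$, the left side is at most $Y<H$. In both cases (S) holds with $\theta+4\delta$. □

**Theorem 4.3** *Let $n\ge2$, $h\ge1$ and $0<\epsilon\le1$. Define $\ell$ as in Lemma 4.2 with $\delta=\epsilon/(8h)$, and let $q=\lceil n^{1/h}\rceil$. Then*
$$\ln s_h(n,1+\epsilon)\le(5\ell)^h\ln(2n)\qquad\text{and}\qquad\ln s(n,1+\epsilon)\le(5\ell)^h\ln(2n^q).$$

PROOF. By Lemma 4.1, it suffices to build $4h\delta$-systems of these sizes, since $1/(1-\epsilon/2)\le1+\epsilon$.

For the first bound, we show that XOR-depth at most $t$ admits a $4t\delta$-system of size $\sigma_t=(2n)^{(5\ell)^t}$. This is clear for $t=0$. For $t\ge1$, the formula is an OR of at most $n$ parts. Each part is a leaf or an XOR of formulas of XOR-depth at most $t-1$. A single XOR gate has $\kappa=1$, so Lemma 4.2 gives size at most $n(1+\sigma_{t-1}^{4\ell})\le\sigma_t$.

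For the second bound, make all gates binary. We show that a subformula with at most $q^t$ leaves has a $4t\delta$-system of size $\sigma_t=(2n^q)^{(5\ell)^t}$. This is clear for $t=0$. For $t\ge1$, call a node *heavy* if it has more than $q^{t-1}$ leaves below it. If the root is not heavy, induction applies directly. Otherwise the heavy nodes are the gates of a formula $G$ whose inputs have at most $q^{t-1}$ leaves each.

For a node $u$ of $G$, let $n_u$ count the inputs in its subtree, and let $f_u$ count the gates in its subtree that have no heavy child. The number of maximal cliques adds at an OR and multiplies at an XOR. Every gate has $f_u\ge1$, so induction shows that this number is at most $n_u^{f_u}$. The heavy nodes without a heavy child have disjoint sets of leaves, so there are fewer than $q$ of them. Hence $\kappa(G)\le n^q$, and Lemma 4.2 gives size at most $n^q+\sigma_{t-1}^{4\ell}\le\sigma_t$. Take $t=h$. □

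### 4.2 Formulas for which Capped Bids Must Be Large

The construction above uses averages of $\ell^h$ leaves. We now show that bids with very large supports are unavoidable. If the supports are small, we can tilt a mixture of legitimate allocations toward a random set of items. The caps barely register the tilt, but the bundle loses value.

**Definition 5 (ALTERNATING FORMULA)** *Take a complete $k$-ary tree with $2h$ levels of gates, alternately XOR and OR, with an XOR at the root. Call its $k^{2h}$ leaves slots. The formula $F_{h,k}$ replaces each slot by an OR of $k$ bids of price 1, each on its own new item. It has $n=k^{2h+1}$ leaves and XOR-depth $h$.*

**Theorem 4.4** *There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$ and $1\le h\le k^{1/16}$. A capped bid of size $s$ that $\alpha$-approximates $F_{h,k}$ satisfies*
$$\ln s\ge\min\{k^{1/16},\ \Lambda^h\ln k\},$$
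*where we may take*

*(a) $\Lambda=\ln k/(16h\epsilon)^2$, if $\alpha=1+\epsilon$ and $k^{-1/20}\le\epsilon\le1/(4h)$;*

*(b) $\Lambda=\ln k/(16\ln(4h\alpha))$, if $1\le\alpha\le k^{1/16}$.*

*Part (b) holds even if the approximation is required only on whole bundles.*

PROOF. Suppose the bound fails. Put $\ell=\lfloor\Lambda\rfloor\le k$ and $L=\lfloor\log_ks\rfloor$. Then $L<(\ell+1)^h$ and $hL\le k^{1/8}$. All constants in $O(\cdot)$ below are absolute.

Treat the bounds $x_j\le1$ and the unit supplies of the real items as additional caps. There are then at most $s+n$ caps, and $\ln(s+n+1)\le k^{1/8}$ for large $k$.

*Step 1: small supports.* Keep one uniformly random item from each slot. A support with more than $L$ items is entirely kept with probability at most $k^{-L-1}<1/s$. Fix a choice for which this happens to no bid. From now on we use only kept items, and identify them with the slots.

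*Step 2: a mixture of legitimate solutions.* A *plan* $\omega$ picks one child of each XOR gate. Let $S_\omega$ be the set of slots whose $h$ OR ancestors are all picked. These sets are the maximal admissible sets, and each has $V=k^h$ items.

Since $b(\mathbf 1_{S_\omega})\ge V$, there is a solution $x^\omega$, feasible for $\mathbf 1_{S_\omega}$, with $p\cdot x^\omega=V$. Let $\bar x$ be its mean over a uniformly random plan. Then
$$p\cdot\bar x=V,\qquad\sum_j\bar x_j\|\lambda_j\|_1\le V.$$
Discard the bids with $\bar x_j=0$. Each remaining bid has a support $A_j$ of at most $L$ slots. Let $O_j$ be the set of OR gates above these slots, so $|O_j|\le hL$.

If $x^\omega_j>0$, then $\omega$ picks every gate of $O_j$. A random plan picks every gate of a given set $O$ with probability at most $k^{-|O|}$. So every cap $d$ satisfies
$$\sum_{j:\,O\subseteq O_j}d_j\bar x_j\le k^{-|O|}.\tag{5}$$

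*Step 3: where to tilt.* For $o\in O_j$, let $C_{j,o}$ consist of the $\ell$ children of $o$ that have the most slots of $A_j$ in their subtrees, with ties broken arbitrarily. We claim:

(∗) For each $i\in A_j$, the path from the root to $i$ contains a node of some $C_{j,o}$.

Otherwise, at each of the $h$ OR gates on the path, $\ell$ other children hold at least as many slots of $A_j$ as the child on the path. That would give $|A_j|\ge(\ell+1)^h>L$.

*Step 4: the tilt.* Mark each child of each OR gate independently with probability $\eta$. Give each such node $u$ a weight $w_u$ of mean 1, as follows.

- In case (a), let $\eta=1/2$ and $\delta=4h\epsilon$. Let $w_u=1+\delta$ if $u$ is marked, and $w_u=1-\delta$ otherwise.
- In case (b), let $\eta=1/(4h\alpha)$. Let $w_u=1/\eta$ if $u$ is marked, and $w_u=0$ otherwise.

In both cases the choice of $\ell$ gives $(\mathbb Ew_u^2)^\ell\le k^{1/16}$.

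Let $\widetilde W_{j,o}=\prod_{u\in C_{j,o}}w_u$ and $\Gamma=k^{1/4}$. Let $W_{j,o}$ equal $\widetilde W_{j,o}$ if that is at most $\Gamma$, and 0 otherwise. Put
$$\widetilde W_j=\prod_{o\in O_j}\widetilde W_{j,o},\qquad W_j=\prod_{o\in O_j}W_{j,o},\qquad x_j=\bar x_jW_j.$$
Factors that belong to different gates are independent. Also $\mathbb EW_{j,o}\ge1-\mathbb E\widetilde W_{j,o}^2/\Gamma\ge1-k^{-3/16}$. Since $|O_j|\le k^{1/8}$,
$$\mathbb E\,p\cdot x\ge(1-k^{-1/16})V.\tag{6}$$

*Step 5: the caps are nearly satisfied.* Let $q=\lceil k^{1/4}\rceil$. In a product $W_{j_1}\cdots W_{j_q}$, the first factor that belongs to a given gate has mean at most 1, and each later one is at most $\Gamma$. Hence
$$\mathbb E\prod_{t=1}^qW_{j_t}\le\prod_{t=1}^q\Gamma^{|O_{j_t}\cap(O_{j_1}\cup\dots\cup O_{j_{t-1}})|}.$$
For a cap $d$ and a set $O$ of at most $qhL$ gates, (5) gives
$$\sum_jd_j\bar x_j\Gamma^{|O_j\cap O|}\le\sum_{O'\subseteq O}(\Gamma/k)^{|O'|}\le e^{qhL\Gamma/k}.$$
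Expand $(d\cdot x)^q$ and sum over $j_q,j_{q-1},\dots,j_1$ in that order. This gives $\mathbb E(d\cdot x)^q\le e^{q^2hL\Gamma/k}$.

Let $Z$ be the maximum of 1 and all the numbers $d\cdot x$. Then
$$\mathbb EZ\le(\mathbb EZ^q)^{1/q}\le(s+n+1)^{1/q}e^{qhL\Gamma/k}=1+O(k^{-1/8}).\tag{7}$$

*Step 6: the bundle has lost value.* Let $y=\sum_jx_j\lambda_j$. Then $y/Z$ is a bundle, and $x/Z$ is feasible for it.

For $c\in[0,1]^{\rm slots}$, put $H(c)=\max_\omega\sum_{i\in S_\omega}c_i\le V$. Every bundle $y'$ of kept items has $v_F(y')\le H(c)+(\mathbf 1-c)\cdot y'$. Therefore
$$p\cdot x\le\alpha\big[ZH(c)+(\mathbf 1-c)\cdot y\big].\tag{8}$$
We will let $c$ depend on the marks. Since $ZH(c)\le H(c)+(Z-1)V$, inequalities (6)–(8) give
$$1-k^{-1/16}\le\alpha\left[\frac{\mathbb EH(c)}V+\frac{\mathbb E(\mathbf 1-c)\cdot y}V+O(k^{-1/8})\right].\tag{9}$$

Let $\nu_i$ be the number of marked nodes on the path from the root to slot $i$. Let $\phi$ be the largest fraction of marked children at any OR gate. The children of an OR gate above $S_\omega$ hold equal numbers of slots of $S_\omega$. So $\sum_{i\in S_\omega}\nu_i\le h\phi V$ for every plan. By Hoeffding's inequality, $\Pr[\phi>\eta+k^{-1/4}]\le ne^{-2\sqrt k}$, and hence $\mathbb E\phi\le\eta+O(k^{-1/4})$.

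In case (a), take $c_i=\nu_i/h$. Then $\mathbb EH(c)/V\le1/2+O(k^{-1/4})$. Weighting the probability space by $\widetilde W_j$ raises the marking probability to $(1+\delta)/2$ on the sets $C_{j,o}$ and leaves it at $1/2$ elsewhere. By (∗), each $i\in A_j$ therefore has
$$\mathbb E\,W_j(1-c_i)\le\mathbb E\,\widetilde W_j(1-c_i)\le\frac12-\frac{\delta}{2h}=\frac12-2\epsilon.$$
So $\mathbb E(\mathbf 1-c)\cdot y\le(1/2-2\epsilon)V$. Now (9) gives $1-k^{-1/16}\le1-\epsilon+O(k^{-1/8})$. This is false for large $k$, because $\epsilon\ge k^{-1/20}$.

In case (b), take $c_i=\min(1,\nu_i)$. If $W_j>0$, then all nodes of all $C_{j,o}$ are marked, so by (∗) we have $c_i=1$ on $A_j$. Thus $(\mathbf 1-c)\cdot y=0$ and $y/Z\le c$. Here (8) needs the approximation only at the whole bundle $c$, whose value is $H(c)$.

We have $\mathbb EH(c)/V\le1/(4\alpha)+O(hk^{-1/4})$. Now (9) gives $1-k^{-1/16}\le1/4+O(k^{-1/16})$, which is false for large $k$. □

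### 4.3 The Size of the Smallest Capped Bid

We now combine the two bounds. All asymptotic statements are for $n\to\infty$.

**Theorem 4.5** *Fix $h\ge1$. There is $c_h>0$ such that, with constants depending only on $h$:*

1. $\log s_h(n,1+\epsilon)=\Theta(\epsilon^{-2h}\log^{h+1}n)$ *for $n^{-c_h}\le\epsilon\le1$.*
2. $\log s_h(n,\alpha)=\Omega(\log^{h+1}n/\log^h\alpha)$ *for $2\le\alpha\le n^{c_h}$.*
3. $\log s_1(n,1)=\Omega(n^{1/48})$.

PROOF. In the range of part 1, Theorem 4.3 has $\ell=O(\epsilon^{-2}\log n)$, which gives the upper bound.

For the lower bounds, take $k=\lfloor n^{1/(2h+1)}\rfloor$. Choose $c_h$ so that $n^{c_h}\le k^{1/(40h)}$ for large $n$. In parts 1 and 2, the minimum in Theorem 4.4 is then attained by $\Lambda^h\ln k$. Case (b) gives part 2. Case (a) gives part 1 for $\epsilon\le1/(4h)$, and part 2 with $\alpha=2$ covers larger $\epsilon$. For part 3, use case (a) with $h=1$ and $\epsilon=k^{-1/20}$. □

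In particular, capped bids of polynomial size must misvalue some XOR-of-ORs by a factor $n^{\Omega(1)}$. Size $n^{O(\log n)}$ brings the factor below any fixed $\alpha>1$.

**Theorem 4.6** *For every fixed $\alpha>1$,*
$$\log\log s(n,\alpha)=\Theta\big(\sqrt{\log n\,\log\log n}\big).$$
*The lower bound holds for unit-price bids on distinct single items, even if the approximation is required only on whole bundles.*

PROOF. Write $D=\sqrt{\ln n\ln\ln n}$.

For the upper bound, apply Theorem 4.3 with $\epsilon=\min(1,\alpha-1)$ and $h=\lceil D/\ln\ln n\rceil$. Then $\ell=O(\ln^2n)$ and $\ln q=O(D)$. So
$$\ln\ln s(n,\alpha)\le h\ln(5\ell)+\ln q+\ln\ln(2n)=O(D).$$

For the lower bound, apply Theorem 4.4(b) with $k=\lfloor e^D\rfloor$ and the largest $h$ such that $k^{2h+1}\le n$. Then $h=(1/2+o(1))D/\ln\ln n$ and $\Lambda=(\ln n)^{1/2-o(1)}$. Hence $\Lambda^h=e^{(1/4-o(1))D}$, while $k^{1/16}=e^{(1/16-o(1))D}$. □

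The same lower bounds apply to positive extended formulations. Let $F$ have unit-price bids on distinct single items. Suppose that a polytope defined by caps has an image $Q$ under a nonnegative linear map, with $P_F\subseteq Q\subseteq\alpha P_F$. Rescale its variables to $[0,1]$, and treat each column of the map as a bid priced at the sum of its entries. The result $\alpha$-approximates $F$. By contrast, Proposition 2.2 describes $P_F$ exactly in linear size, using coefficients of both signs.

## 5 Conclusions and Future Research

Dummy items encode OR/XOR formulas concisely when bids are accepted whole. We showed that they lose this ability in continuous markets, even when time-sharing is acceptable and errors are tolerated. Single-unit bids of size $s$ can be off by a factor $\Omega(\sqrt n/\log s)$. Multi-unit bids reach any fixed accuracy, at a worst-case size of $\exp\Theta(\log^{h+1}n)$ for fixed XOR-depth $h$ and $\exp\exp\Theta(\sqrt{\log n\log\log n})$ in general. A continuous market that wants nested exclusion should therefore let bidders state constraints that compare one set of bids with another. These keep clearing polynomial and need only linear size.

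Several questions remain. We do not know the constant in Theorem 4.6, or whether Theorem 4.5(2) is tight for growing $\alpha$. It would also be useful to know which gross substitutes valuations have small capped bids.

## References

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 1994.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

[3] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21, 1974.

[4] R. Cavallo, D. C. Parkes, et al. TBBL: A tree-based bidding language for iterative combinatorial exchanges. In *IJCAI Workshop on Advances in Preference Handling*, 2005.

[5] V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory B*, 18, 1975.

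[6] F. Eisenbrand, S. Fiorini, L. Rohwedder, and J. Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222, 2026.

[7] Y. Fujishima, K. Leyton-Brown, and Y. Shoham. Taming the computational complexity of combinatorial auctions: Optimal and approximate approaches. In *IJCAI*, 1999.

[8] T. Hübner and G. Hug. Package bids in combinatorial electricity auctions: Selection, welfare losses, and alternatives. arXiv:2502.09420, 2025.

[9] J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 20, 2000.

[10] R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *ACM-EC*, 2003.

[11] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *STOC*, 1993.

[12] N. Nisan. Bidding and allocation in combinatorial auctions. In *ACM-EC*, 2000.

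[13] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing*, 26, 1997.

[14] P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

[15] T. Sandholm and S. Suri. Side constraints and non-price attributes in markets. In *IJCAI Workshop on Distributed Constraint Reasoning*, 2001. Journal version in *Games and Economic Behavior*, 55, 2006.

[16] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

[17] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.
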